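# Isotonic Survival Regression by Partial Sums: A Short Proof of Doubly Robust Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival forecasts are often recalibrated after training, and censoring makes such procedures hard to analyze. Jain, Zhang and Bates recalibrate Deep Cox models by fitting doubly robust pseudo-outcomes with a surface that is monotone in time and risk. Their main theorem asserts uniform consistency whenever either the event model or the censoring model is consistent. We give a short proof that bounds the error of the fitted surface directly by partial sums of the noise. It needs no empirical process theory, gives a finite-sample bound, and extends to their calibration theorem. The printed statement requires one correction: we show that uniformity over the whole open range of risks fails in every nontrivial model. Under the original assumptions, we prove uniformity on all compact subintervals and on intervals that expand to fill the range.

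## 1 Introduction

A survival model is useful for individual decisions only if its predicted probabilities can be trusted. A fitted Cox model may rank patients well and still misstate their chances of survival. It is then natural to keep the ranking and re-estimate the probabilities on held-out data.

Jain, Zhang and Bates [1] do this with doubly robust isotonic survival regression (DR-ISR). Their main result, Theorem 2 of [1], is that the recalibrated curves converge to the true ones if the ranking is correct and one of two initial models is consistent. The proof derives two martingale representations of the pseudo-outcome and applies entropy bounds at each time separately. It then passes from mean-square to pointwise to uniform convergence, and finally considers the constraint linking different times.

Most of this can be avoided. The true surface is a feasible competitor in the least squares problem, so the squared error of the fit is controlled by its inner product with the noise. Monotonicity reduces that inner product to partial sums. Monotonicity also spreads any large error over a neighboring interval, where the squared error detects it.

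**Our contributions.** (i) We prove doubly robust consistency in three short steps, starting from a single formula for the bias. The proof allows curves with jumps and uses no lemma from [1]. (ii) We show that the supremum in the printed theorem must exclude the most extreme risks, and we give a finite-sample bound for the corrected statement. (iii) We obtain calibration under a misspecified ranking from the same argument.

## 2 Preliminaries

**Censored data.** An individual has covariates $X\in\mathcal X$, an event time $T>0$ and a censoring time $C>0$. The data record $X$, $Y=\min(T,C)$ and $\delta=\mathbf 1[T\le C]$. Let $S_0(t\mid x)=\mathbb P(T>t\mid X=x)$ and $G_0(t\mid x)=\mathbb P(C>t\mid X=x)$.

**Survival curves.** A *survival curve* is a right-continuous, non-increasing function $F:[0,\infty)\to[0,1]$ with $F(0)=1$. We write $F_-$ for its left limit and $d\Lambda_F=-dF/F_-$ for its hazard measure. Integrals $\int_0^t$ are over $(0,t]$, and $\|\cdot\|_t$ is the supremum norm on $[0,t]$.

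Let $F,S$ be survival curves with $S(t)>0$. The product rule $d(UV)=U_-\,dV+V\,dU$ gives $d(1/S)=d\Lambda_S/S$ on $(0,t]$, and hence

$$
d(F/S)=\frac{dF+F_-\,d\Lambda_S}{S},\qquad \int_0^t|d(F/S)|\le\frac{2}{S(t)}. \tag{1}
$$

**Risk scores.** As in [1], the score $r:\mathcal X\to[a,b]$ is fixed, and we take its range to be $[a,b]$. Let $P$ be the law of $R=r(X)$, and put $m_t(\rho)=\mathbb P(T>t\mid R=\rho)$.

## 3 The doubly robust estimator

Survival curves $\widehat S(\cdot\mid x)$ and $\widehat G(\cdot\mid x)$ are fitted on training data and may depend on $n$. An independent calibration sample contains $n$ i.i.d. individuals. The time grid $\mathcal T$ has $K$ points, the largest being $\tau$.

**Pseudo-outcomes.** Suppressing the argument $X$, define

$$
Z_t=\widehat S(t)-\int_0^t\frac{\widehat S(t)}{\widehat S(u)\widehat G(u-)}\,d\widehat M(u),
\qquad
d\widehat M(u)=\mathbf 1[Y\in du,\delta=1]-\mathbf 1[Y\ge u]\,d\Lambda_{\widehat S}(u). \tag{2}
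$$

For continuous curves this is Equation 2 of [1]. We have written out the left limits that [1] calls for when there are jumps. The value for individual $i$ is denoted $Z_{ti}$.

**The isotonic fit.** Let $\mathcal F$ consist of the maps $(t,\rho)\mapsto f_t(\rho)$ from $\mathcal T\times[a,b]$ to $[0,1]$ that are non-increasing in both arguments. The estimator is $\widehat S^{\rm DR}_{\rm ISR}(t\mid x)=\hat f_t(r(x))$, where

$$
\hat f\in\arg\min_{f\in\mathcal F}\ \sum_{t\in\mathcal T}\sum_{i=1}^n\big(Z_{ti}-f_t(R_i)\big)^2. \tag{3}
$$

Any measurable choice of minimizer is allowed, so any monotone interpolation between observed scores is covered.

## 4 Theoretical Guarantees

Theorems 1–3 are numbered to match [1]. They concern the bias of the pseudo-outcomes, consistency of the fit, and calibration. We use the hypotheses of [1], labeling its convergence hypothesis A3.

- **A1.** $T$ and $C$ are independent given $X$.
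- **A2.** If $r(x)\ge r(x')$, then $S_0(t\mid x)\le S_0(t\mid x')$ for every $t$.
- **A3.** For each $x$, either $\|\widehat S(\cdot\mid x)-S_0(\cdot\mid x)\|_\tau\to0$ or $\|\widehat G(\cdot\mid x)-G_0(\cdot\mid x)\|_\tau\to0$ in probability.
- **S1.** There are finite constants $c_1(t),c_2(t)$, not depending on $n$ or $x$, with $S_0(t\mid x),\widehat S(t\mid x)>1/c_1(t)$ and $G_0(t\mid x),\widehat G(t\mid x)>1/c_2(t)$.
- **S2.** $P$ has a strictly positive density on $[a,b]$.
- **S3.** Each $m_t$ is continuous.

Under A2, equal scores give equal survival curves, so $S_0(t\mid x)=m_t(r(x))$ and $m\in\mathcal F$. Define

$$
\varepsilon_t(x)=\min\Big\{\|\widehat S(\cdot\mid x)-S_0(\cdot\mid x)\|_t,\ \|\widehat G(\cdot\mid x)-G_0(\cdot\mid x)\|_t\Big\}.
$$

**Theorem 1 (Bias of the Pseudo-outcomes).** *Assume A1 and S1. Condition on the training data, and let $B(t,x)=\mathbb E[Z_t\mid X=x]-S_0(t\mid x)$. Then*

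$$
|Z_t|\le3c_2(t),\qquad |B(t,x)|\le4c_2(t)\,\varepsilon_t(x). \tag{4}
$$

*The product bounds of [1] also hold: $|B(t,x)|$ is at most each of*

$$
\int_0^t\Big|\frac1{\widehat G_-}-\frac1{G_{0-}}\Big|\,\big|d\Lambda_{\widehat S}-d\Lambda_{S_0}\big|,
\qquad
c_2(t)\int_0^t\Big|\frac{\widehat S(t)}{\widehat S}-\frac{S_0(t)}{S_0}\Big|\,\big|d\Lambda_{\widehat G}-d\Lambda_{G_0}\big|. \tag{5}
$$

Put $c=c_2(\tau)$ and $\gamma_n=n^{-1/2}+\mathbb E\,\varepsilon_\tau(X)$, where the expectation is over the training data and an independent $X$. Since $0\le\varepsilon_\tau\le1$, A3 and bounded convergence give $\gamma_n\to0$.

Let $q:[0,1]\to[a,b]$ be the quantile function of $P$, which is continuous and strictly increasing by S2. Let $\omega$ be the largest of the moduli of continuity of $m_t\circ q$, $t\in\mathcal T$. By S3, $\omega(h)\to0$ as $h\to0$. For integers $L\ge3$, the sets

$$
\mathcal X_L=\{x:\ q(1/L)\le r(x)\le q(1-1/L)\}
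$$

increase to $\mathcal X'=\{x:a<r(x)<b\}$.

**Theorem 2 (Doubly Robust Uniform Consistency).** *Assume A1, A2 and S1–S3, and set*

$$
\mathrm{Err}_n(L)=\max_{t\in\mathcal T}\ \sup_{x\in\mathcal X_L}\big|\widehat S^{\rm DR}_{\rm ISR}(t\mid x)-S_0(t\mid x)\big|.
$$

*For every $n$, $L\ge3$ and $\eta>0$,*

$$
\mathbb P\big(\mathrm{Err}_n(L)>\omega(2/L)+\eta\big)\le\frac{4L^2}{n}+\frac{48cKL\gamma_n}{\eta^2}. \tag{6}
$$

*If A3 also holds, then $\mathrm{Err}_n(L)\to0$ in probability for each fixed $L$. The same is true along every sequence $L_n\to\infty$ with $L_n\gamma_n\to0$.*

Theorem 2 of [1] is printed with the supremum over all of $\mathcal X'$. Its proof uses pointwise convergence at both ends of the interval considered, and so applies only to closed intervals inside $(a,b)$. Theorem 2 covers all such intervals. The next result shows that the printed version is false.

**Proposition 1 (Failure at the Boundary).** *Assume A1, A2, S1 and S2. For every $n$ and $t\in\mathcal T$,*

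$$
\mathbb P\Big(\sup_{x\in\mathcal X'}\big|\widehat S^{\rm DR}_{\rm ISR}(t\mid x)-S_0(t\mid x)\big|>\frac1{c_1(t)}\Big)\ge\frac{\mathbb P(T\le t)}{c_2(t)}.
$$

Thus the printed conclusion fails whenever an event can occur by time $t$, even with exact initial models. It does hold on all of $\mathcal X'$ if test scores are first clipped to $[q(1/L_n),q(1-1/L_n)]$, with $L_n$ as in Theorem 2. Clipping adds at most $\omega(1/L_n)$ to $\mathrm{Err}_n(L_n)$.

Without A2, the target becomes $s_t$, the $L^2(P)$ projection of $m_t$ onto the non-increasing functions.

**Theorem 3 (Calibration with an Arbitrary Ranking).** *Assume A1, A3 and S1–S3. Each $s_t$ has a continuous version, and $\widehat S^{\rm DR}_{\rm ISR}(t\mid x)\to s_t(r(x))$ in probability, uniformly on each $\mathcal X_L$. For every $t\in\mathcal T$ and every $p$ in the range of $s_t$,*

$$
\mathbb P\big(T>t\mid s_t(R)=p\big)=p.
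$$

When the level set is a single score $\rho$, the left side means $m_t(\rho)$, as in [1].

## 5 Related Work

**The original analysis.** The estimator and the three statements come from [1], and we know of no other proof for this estimator. We keep two of its ideas: a monotone function cannot have an isolated large error, and projections can be compared through their maximum and minimum. The table shows what changes.

| Task | In [1] | Here |
|---|---|---|
| Bias | Two martingale representations and their equivalence | One formula |
| Noise | Bracketing entropy and a multiplier process | Doob's inequality |
| Time constraint | Separate fits, then comparison of their limits | The target is feasible |
| Uniformity | Population $L^2$, then pointwise, then uniform | One neighboring cell |

Ordering the limits of separate fits leaves open how those fits relate to the joint minimizer at finite $n$. Working directly with (3) removes this question.

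**Doubly robust estimation.** The pseudo-outcome descends from Robins and Rotnitzky [2]. The first expression for the bias in (8) below is known; it is the remainder term in Westling et al. [3]. Van der Laan et al. [4] use isotonic regression of doubly robust pseudo-outcomes to calibrate treatment effects.

**Isotonic regression.** Consistency in one and two dimensions is classical [5], and poor behavior at the boundary is well known [6]. Doob's inequality is combined with the min–max formula in [7], and Yang and Barber [8] pass from window averages to uniform bounds. Closest to our regression step, Guyader et al. [9] start from the least squares inequality and prove $L^2$ convergence to the monotone projection, using finite-dimensional approximation. Calibration of such projections is treated generally by Arnold and Ziegel [10]. Bladt et al. [11] prove uniform consistency for different estimators, built from Kaplan–Meier curves. Our tools are standard, and the contribution is the short route through them.

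## 6 Discussion

The proof of Theorem 2 uses the constraint in time only to note that the true surface satisfies it. It therefore applies unchanged to any class that contains $m$ and whose members are $[0,1]$-valued and non-increasing in risk.

**Limitations.** Like the theorems of [1], our limits concern a fixed score and a fixed grid. They do not cover grids that grow to include all observed times. We have not optimized the rate in (6). The admissible sequences $L_n$ depend on the unknown accuracy of the initial models.

## A Proofs

We use Doob's inequality in the form $\mathbb E\max_k(\sum_{i\le k}\zeta_i)^2\le4\sum_i\mathbb E\zeta_i^2$ for independent centered variables $\zeta_i$. We also need one fact about monotone functions.

**Lemma 1.** *If $\mu$ is a finite signed measure on $[a,b]$ and $g:[a,b]\to[0,1]$ is non-increasing, then $|\int g\,d\mu|\le\sup_I|\mu(I)|$. Here $I$ ranges over the initial intervals $[a,\rho]$ and $[a,\rho)$.*

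*Proof.* We have $\int g\,d\mu=\int_0^1\mu\{g>y\}\,dy$, and each set $\{g>y\}$ is an initial interval. ∎

### A.1 Proof of Theorem 1

Fix $x$ and $t$, and abbreviate $S=\widehat S(\cdot\mid x)$, $G=\widehat G(\cdot\mid x)$ and $c_2=c_2(t)>1$. For survival curves $F,H$, define

$$
\Phi(F,H)=S(t)\Big\{1+\int_0^t(H/G)_-\,d(F/S)\Big\}.
$$

Take $F=\mathbf 1[T>\cdot\,]$ and $H=\mathbf 1[C>\cdot\,]$. Then $\mathbf 1[Y\ge u]=F_-H_-$ and $\mathbf 1[Y\in du,\delta=1]=-H_-\,dF$. By (1), $d\widehat M=-H_-S\,d(F/S)$, so

$$
Z_t=\Phi(F,H). \tag{7}
$$

The variation bound in (1) gives $|Z_t|\le1+2c_2\le3c_2$.

Given $X=x$, the curves $F$ and $H$ are independent, with means $S_0$ and $G_0$. Since $\Phi$ is affine in each argument, Fubini's theorem gives $\mathbb E[Z_t\mid X=x]=\Phi(S_0,G_0)$. Also $\Phi(S_0,G)=S_0(t)$, because that integral telescopes. Subtracting, with $Q=S_0/S$ and $W=G_0/G$, we get

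$$
B(t,x)=S(t)\int_0^t(W_--1)\,dQ=S(t)\int_0^t\big(Q(t)-Q\big)\,dW. \tag{8}
$$

The second equality holds because both integrals equal $\iint_{0<v<u\le t}dW(v)\,dQ(u)$.

For the first integral, $|W_--1|\le c_2\|G-G_0\|_t$, and $S(t)\int_0^t|dQ|\le2$ by (1). For the second, $S(t)|Q(v)-1|\le\|S-S_0\|_t$ for all $v\le t$, and $\int_0^t|dW|\le2c_2$ by (1). Hence

$$
|B(t,x)|\le\min\big\{2c_2\|G-G_0\|_t,\ 4c_2\|S-S_0\|_t\big\},
$$

which proves (4). This is all that Theorems 2 and 3 need.

For (5), substitute into (8) the identities

$$
dQ=\frac{S_{0-}}{S}(d\Lambda_S-d\Lambda_{S_0}),\qquad dW=\frac{G_{0-}}{G}(d\Lambda_G-d\Lambda_{G_0}),
$$

both instances of (1). In absolute value, the resulting integrands are those in (5) multiplied by $S(t)S_{0-}G_{0-}/S\le1$ and $S_0G_{0-}/G\le c_2$, respectively. ∎

### A.2 Proof of Theorem 2

Label the individuals so that $R_1\le\dots\le R_n$, and set

$$
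e_{ti}=Z_{ti}-m_t(R_i),\qquad D=\sum_{t\in\mathcal T}\max_{k\le n}\Big|\sum_{i\le k}e_{ti}\Big|.
$$

By monotonicity, S1 holds with $c_2(t)=c$ for all $t\le\tau$. The three steps below do not use A2.

**Step 1: The partial sums are small.** Condition on the training data and all the scores. For fixed $t$, the $e_{ti}$ are then independent, with variances at most $9c^2$ by (4). Their means $\beta_{ti}$ are conditional averages of $B(t,X_i)$, so $\mathbb E\sum_i|\beta_{ti}|\le4cn\,\mathbb E\varepsilon_\tau(X)$. Doob's inequality applied to $e_{ti}-\beta_{ti}$ gives

$$
\mathbb ED\le K\big(6c\sqrt n+4cn\,\mathbb E\varepsilon_\tau(X)\big)\le6cKn\gamma_n. \tag{9}
$$

**Step 2: The partial sums control the squared error.** For $g\in\mathcal F$, let $\mathcal E(g)=\sum_{t,i}(\hat f_t-g_t)^2(R_i)$. The objective (3) is no larger at $\hat f$ than at $g$. Expanding the squares gives

$$
\mathcal E(g)\le2\sum_{t,i}\big(Z_{ti}-g_t(R_i)\big)\,(\hat f_t-g_t)(R_i).
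$$

Write $Z_{ti}-g_t(R_i)=e_{ti}+(m_t-g_t)(R_i)$. Apply Lemma 1 to $\hat f_t$ and to $g_t$, using the measure with mass $e_{ti}$ at $R_i$. We obtain

$$
\mathcal E(g)\le4D+2\sum_{t,i}(m_t-g_t)(R_i)\,(\hat f_t-g_t)(R_i). \tag{10}
$$

**Step 3: The squared error controls the uniform error.** Divide $[a,b]$ into the cells $I_j=[q((j-1)/L),q(j/L)]$, $1\le j\le L$. By Chebyshev's inequality and a union bound, every cell contains at least $n/(2L)$ scores, except with probability at most $4L^2/n$.

Let $\omega_g$ be defined like $\omega$, with $g$ in place of $m$. Suppose that $\rho\in I_j$ with $2\le j\le L-1$, and that $\hat f_t(\rho)-g_t(\rho)>\omega_g(2/L)+\eta$. Since $\hat f_t$ is non-increasing, $\hat f_t-g_t>\eta$ throughout $I_{j-1}$. An error of the opposite sign gives $\hat f_t-g_t<-\eta$ throughout $I_{j+1}$. In either case, $\mathcal E(g)$ is at least $\eta^2$ times the number of scores in one cell. Therefore

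$$
\mathbb P\Big(\max_t\sup_{x\in\mathcal X_L}|\hat f_t-g_t|(r(x))>\omega_g(2/L)+\eta\Big)
\le\frac{4L^2}{n}+\mathbb P\Big(\mathcal E(g)\ge\frac{n\eta^2}{2L}\Big). \tag{11}
$$

**Conclusion.** Under A2 we may take $g=m$, so the last sum in (10) vanishes. Then (9) gives $\mathbb E\,\mathcal E(m)\le24cKn\gamma_n$, and Markov's inequality in (11) proves (6).

If $L_n\to\infty$ and $L_n\gamma_n\to0$, then $\omega(2/L_n)\to0$ and $L_n^2/n\le(L_n\gamma_n)^2\to0$. Hence $\mathrm{Err}_n(L_n)\to0$ in probability. Under A3, $L_n=\lceil\gamma_n^{-1/2}\rceil$ is such a sequence. The claim for fixed $L$ follows because the sets $\mathcal X_L$ are nested. ∎

### A.3 Proof of Proposition 1

Keep the sorted labels, and suppose individual $n$ has an observed event at a time $T\le t$. In the notation of Section A.1, the function $w=1/G_-$ is non-decreasing and at least $1$. For every $t'\ge t$, (7) gives

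$$
\frac{Z_{t'n}}{S(t')}=1+\int_0^Tw\,d(1/S)-\frac{w(T)}{S(T)}\le1-w(T)\le0.
$$

Reset $\hat f$ to zero on $\{t'\ge t,\ \rho\ge R_n\}$. The result remains in $\mathcal F$. As there are almost surely no ties, only terms of individual $n$ change in (3). The objective strictly decreases if $\hat f_t(R_n)>0$, so minimality forces $\hat f_t(R_n)=0$. The error at $X_n$ is then $S_0(t\mid X_n)>1/c_1(t)$, and $X_n\in\mathcal X'$ almost surely.

Given the covariates, the supposed event has probability at least $(1-m_t(R_n))\,G_0(t\mid X_n)$, by A1. By A2 and S1, this is at least $n^{-1}\sum_i(1-m_t(R_i))/c_2(t)$. Taking expectations gives $\mathbb P(T\le t)/c_2(t)$. ∎

### A.4 Proof of Theorem 3

Let $\mathcal M$ be the closed convex cone in $L^2(P)$ of functions that are non-increasing on $(a,b)$. The projection $s_t$ satisfies

$$
\langle m_t-s_t,\psi\rangle\le0\qquad\text{whenever }s_t+\psi\in\mathcal M. \tag{12}
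$$

Each of the four steps applies (12) to a suitable $\psi$.

**Step 1: Calibration.** If $\phi$ is bounded and 1-Lipschitz, both maps $y\mapsto y\pm\phi(y)$ are non-decreasing. Taking $\psi=\pm\phi(s_t)$ gives $\langle m_t-s_t,\phi(s_t)\rangle=0$. Such functions $\phi$ determine finite signed measures on $\mathbb R$, so

$$
\mathbb E[m_t(R)\mid s_t(R)]=s_t(R). \tag{13}
$$

In particular $0\le s_t\le1$.

**Step 2: Continuity.** Take $s_t$ right-continuous, and suppose it drops by $\kappa>0$ at some $\rho\in(a,b)$. For small $h$, both $\psi=-\kappa\mathbf 1_{[\rho-h,\rho)}$ and $\psi=\kappa\mathbf 1_{[\rho,\rho+h]}$ are allowed in (12). Divide by the probabilities of these intervals and let $h\to0$. By S3, we obtain $s_t(\rho-)\le m_t(\rho)\le s_t(\rho)$, a contradiction. So $s_t$ is continuous on $(a,b)$, and we extend it continuously to $[a,b]$.

Each nonempty level set $\{s_t=p\}$ is now a closed interval. If it has positive length, (13) gives the stated calibration identity. If it is a single point $\rho$, the intervals $\{|s_t-p|\le h\}$ have positive probability and shrink to $\rho$. By (13), $m_t-s_t$ has mean zero on each of them, so continuity gives $m_t(\rho)=p$.

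**Step 3: Order in time.** For $t<t'$, let $\psi=(s_{t'}-s_t)_+$. Both $s_t+\psi=\max(s_t,s_{t'})$ and $s_{t'}-\psi=\min(s_t,s_{t'})$ belong to $\mathcal M$. Adding the two instances of (12) gives

$$
\|\psi\|^2=\langle s_{t'}-s_t,\psi\rangle\le\langle m_{t'}-m_t,\psi\rangle\le0.
$$

Thus $s_{t'}\le s_t$, everywhere by continuity, and $s\in\mathcal F$.

**Step 4: Convergence.** Let $P_n$ be the empirical law of the scores and put $\xi_t=m_t-s_t$. Define $\Delta_t=\sup_I|\int_I\xi_t\,d(P_n-P)|$, with $I$ ranging over initial intervals.

For a bounded $\xi\ge0$, the function $\rho\mapsto\int_{[a,\rho]}\xi\,dP_n$ is monotone. By the law of large numbers it converges at each point to a continuous limit, and comparison on a finite grid makes the convergence uniform. Applying this to the positive and negative parts of $\xi_t$ shows that $\Delta_t\to0$ in probability.

Taking $\psi=\hat f_t-s_t$ in (12) gives $\int\xi_t(\hat f_t-s_t)\,dP\le0$. By Lemma 1, therefore, $\int\xi_t(\hat f_t-s_t)\,dP_n\le2\Delta_t$. Now (10) with $g=s$, together with (9), gives

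$$
\frac{\mathcal E(s)}{n}\le\frac{4D}{n}+4\sum_{t\in\mathcal T}\Delta_t\ \xrightarrow{\ p\ }\ 0.
$$

Apply (11) with $g=s$, letting first $n\to\infty$ and then $L\to\infty$. Since $\omega_s(2/L)\to0$ and the sets $\mathcal X_L$ are nested, the convergence is uniform on each of them. ∎
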